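# IDENTIFYING INDIVIDUAL PATHS FROM COHORT SNAPSHOTS WITHOUT A MODEL CLASS

Claude

*Autonomous unpublished manuscript*

**An exact threshold for diffusions on the torus under context screening**

## ABSTRACT

Cross-sectional data show how a population moves, but not how its members do. Identifiability theorems usually close this gap by restricting the candidate dynamics to a model class. We show that static context can take the place of the model class. The structural assumption is *screening*: given a unit's present state, its context carries no information about its future. Consider a nondegenerate diffusion on the $d$-torus with arbitrary smooth, time-dependent coefficients, observed in $N$ cohorts at all times of an interval. If $N\ge(d+1)(d+2)/2$, then for almost every choice of smooth positive initial densities the snapshots determine the law of individual paths among **all** screened processes with continuous paths, Markov or not. With fewer cohorts they never do. We also prove a certificate for finitely many snapshots, spaced at most $h$ apart. Suppose a fitted smooth ODE or nondegenerate SDE satisfies a barrier condition, which involves only the fitted model, and matches the snapshots to total variation $\eta$. Then its multi-time expectations of smooth functions are within $O(h+\sqrt\eta)$ of those of any screened population that produced the data, even one with jumps.

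## 1 Introduction

When each unit is measured once, a model can reproduce every snapshot and still be wrong about every individual. Lagemann et al. (2026) propose to overcome this with static context: units that share their dynamics, but are seen at different stages, should constrain one another. Their identifiability theorem works inside a parametric family of ODEs and assumes that the snapshots separate the members of that family. They regard the parametric restriction as essential, and they list the lack of predictive intervals as a limitation.

Other results weaken the restriction without removing it (Tab. 1). They show that no second model *of the same kind* fits the data. A practitioner needs more, because the real population need not be of that kind. We ask when a fit to the snapshots forces a model to be right about individuals, whatever process generated the data.

| Result | Unique among | Populations observed |
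|---|---|---|
| Lavenant et al. (2024) | gradient SDEs with known noise | one |
| Guan et al. (2025) | autonomous gradient SDEs with constant noise | one |
| Yu & Li (2026) | autonomous SDEs | one, generic |
| Botvinick-Greenhouse & Yang (2026) | maps; drifts with known noise | finitely many, generic |
| Lagemann et al. (2026) | a parametric family, assumed injective | context-indexed |
| **Theorem 1** | **all continuous screened processes** | **$(d+1)(d+2)/2$, generic; sharp** |

Table 1: The alternatives that each result excludes.

**Mechanism.** A unit keeps its context for life. The posterior probability of the context given the state can be read from a single snapshot. Under screening, **this posterior is a martingale along each individual's path, in reversed time**. The martingale is confined to a moving surface that the snapshots reveal. If the surface bends in enough directions, there is only one way to stay on it.

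Our contributions:

1. **An exact threshold.** For smooth nondegenerate diffusions on the torus, observed at all times, $(d+1)(d+2)/2$ generic cohorts identify the path law among continuous screened processes, and fewer never do (Theorem 1).
2. **Recovery of unknown subgroups.** In the same setting, one more cohort per subgroup generically determines which cohorts share their dynamics (Theorem 2).
3. **A certificate for fitted models.** Under a barrier condition on the model, population-level fit at finitely many times bounds individual-level error (Theorem 3). If the snapshot densities are Lipschitz, this gives finite-sample coverage bounds for prediction sets without any paired observation (Corollary 1).

## 2 Problem Formulation

States lie in $\mathbb T=\mathbb R^d/\mathbb Z^d$ and times in $[0,T]$. Each unit has a static context $C\in\{1,\dots,N\}$, its *cohort*, and a path $X=(X_t)$. A *population* is a law $Q$ of $(C,X)$. Its *snapshots* are the laws of $(C,X_t)$. Throughout,

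$$D=\tfrac12(d+1)(d+2).$$

A *diffusion population* $P$ is specified by a generator and a baseline. The generator

$$L=\tfrac12\,a(t,x):\nabla^2+b(t,x)\cdot\nabla$$

is shared by all cohorts. Its coefficients are smooth on $[0,T]\times\mathbb T$, and $a$ is positive definite. The *baseline* $u=(u_1,\dots,u_N)$ consists of smooth positive functions of total mass one, with $u_c$ the density of $(C=c,X_0)$. A *flow population* is defined in the same way with $a\equiv0$.

Let $U_{t,r}$ be the solution operator of $\partial_tv=L^*v$ from time $r$ to time $t$, and let $U_t=U_{t,0}$. The snapshot densities and the *posterior* are

$$p_c(t,\cdot)=U_tu_c,\qquad p=\sum_cp_c,\qquad F=(p_1,\dots,p_N)/p .$$

We write $j^k_xv$ for the $k$-jet of $v$ at $x$, the vector of its spatial derivatives of order at most $k$. The space of 2-jets has dimension $D$.

It helps to read $P$ as a fitted model and $Q$ as the unknown truth. We never assume that $Q$ is Markov or a semimartingale.

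## 3 Structural Assumptions

**Assumption 1 (Context screening, SCR).** *For every $t$, the context $C$ is conditionally independent of $(X_r)_{r\ge t}$ given $X_t$.*

SCR holds whenever the cohorts share a Markov transition kernel. In particular, it holds within each leaf of the dynamical foliation of Lagemann et al. when the leaf shares one vector field. It prescribes no form for the dynamics.

**Assumption 2 (Path continuity, CON).** *The paths of $X$ are continuous.*

**Proposition 1 (Context martingale).** *Let $Y_s=X_{T-s}$ and $G(s,\cdot)=F(T-s,\cdot)$.*

*(a) If $Q$ satisfies SCR and has posterior $F$, then $G(s,Y_s)$ is a martingale in the filtration of $Y$. Moreover, $Q$ is determined by $F$ and the law of $X$.*

*(b) Conversely, suppose $G(s,Y_s)$ is such a martingale under some law of $X$. Given $X$, draw $C$ from $F(0,X_0)$. The resulting population satisfies SCR and has posterior $F$.*

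*Proof.* SCR says that $Q(C=\cdot\mid X_r,\ r\ge t)=F(t,X_t)$. The left side is a martingale as $t$ decreases, and at $t=0$ it is the law of $C$ given $X$. For (b), the same conditional probability equals $\mathbb E[F(0,X_0)\mid X_r,\ r\ge t]=F(t,X_t)$. □

Theorem 3 dispenses with CON. In its place it uses a condition on the fitted model alone.

**Assumption 3 (Quartic barrier, BAR).** *There is a constant $\kappa$ such that, for every $(t,x)$:*

*(i) every 3-jet at $x$ of norm at most one is the jet of $w\cdot F(t,\cdot)$ for some $w\in\mathbb R^N$ with $|w|\le\kappa$;*

*(ii) some $z\in\mathbb R^N$ with $|z|\le\kappa$ satisfies $\operatorname{dist}(x,y)^4\le z\cdot F(t,y)\le\kappa\operatorname{dist}(x,y)^4$ for all $y$.*

**Proposition 2 (Finitely many cohorts give a barrier).** *For every diffusion or flow generator there is a finite-dimensional space $E$ of trigonometric polynomials, containing the constants, with two properties.*

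*(a) The map $v\mapsto j^3_xU_tv$ sends $E$ onto the space of 3-jets, for every $(t,x)$.*

*(b) BAR holds for every baseline whose components span a space containing $E$, and for all baselines sufficiently $C^4$-close to such a baseline.*

*For Brownian motion one can take $\dim E=O(d^3)$.*

The proof is in App. A.2. We say that a property holds for **almost every baseline** if, for every smooth $u$, it holds for the normalisation of $u+\theta$ for Lebesgue-almost every $\theta\in E^N$ with $u+\theta$ positive. This is prevalence in the sense of Sauer et al. (1991).

## 4 Identifiability Analysis

Call a diffusion population *identified* if no other population satisfying SCR and CON has the same snapshots at all $t\in[0,T]$.

**Theorem 1 (Exact cohort threshold).** *Fix any smooth generator on $\mathbb T$ with $a$ positive definite.*

*(a) If $N\ge D$, the diffusion population is identified for almost every baseline.*

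*(b) If $N\le D-1$, it is identified for no baseline.*

*(c) If $N\le D-2$, then for every baseline a different diffusion population has the same snapshots.*

Part (a) makes the Markov property a conclusion. Together with (c), it shows that **giving up the class of time-dependent diffusions costs at most one cohort**.

**Key mechanism (full steps in Apps. A.3–A.4).** By Itô's formula, the martingale property is a linear system for the drift and quadratic variation of an individual path. Its determinant is the Wronskian

$$W(t,x)=\det\big[\,j^2_xp_1\ \cdots\ j^2_xp_D\,\big].$$

Where $W\neq0$, the system has one solution, whatever the history of the path.

The difficulty is that, with exactly $D$ cohorts, $W$ can vanish on hypersurfaces that persist under perturbation and that paths cross. A competitor spends zero time there, but it could still reflect, or slide along the hypersurface on a local-time clock. The occupation times formula forces any such singular motion to have tangential quadratic variation. We show that, generically, this is compatible with the martingale property only on a set that the diffusion never visits.

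For (b), we assign each unit by a hidden coin to one of two diffusions. Each preserves the posterior, and their errors in the marginals cancel exactly.

The next result removes the need to know which cohorts share their dynamics. Suppose the cohorts are partitioned into *leaves*, each a diffusion population, with different generators on different leaves. Let $E$ be the sum of the spaces of Proposition 2 over the leaves.

**Theorem 2 (Unknown leaves).** *Suppose every leaf contains at least $D+1$ cohorts. For almost every baseline the following hold.*

*(a) A set of $D+1$ cohorts has the snapshots of some population satisfying SCR and CON if and only if it lies in one leaf.*

*(b) Suppose $Q$ has the same snapshots, and its cohorts can be partitioned into groups of size at least $D+1$, each satisfying SCR and CON. Then these groups refine the leaves, and $Q$ is the given population.*

Thus, in this setting, wrongly pooling $D+1$ cohorts produces snapshots that no continuous screened process can explain.

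**Scope.** The proof of Theorem 1(a) uses three facts about the snapshots of $Q$: its posterior is $F$, each $X_t$ has a density, and $X_T$ has density $p(T,\cdot)$. Enrolment before time $T$ may therefore depend on the state. It is enough that the enrolment probability be positive and not depend on the cohort given the state.

CON cannot be replaced by a rank condition on jets. Take Brownian motion and a baseline invariant under translation by $(\frac12,0,\dots,0)$. Adding jumps by this vector at a constant rate changes no snapshot, however many cohorts there are.

## 5 Certifying a Fitted Model

Let $0=t_0<\dots<t_J=T$ be observation times with gaps at most $h$. Let $Q$ be **any** law of $(C,X_{t_0},\dots,X_{t_J})$. Define the *misfit* and the *screening defect*

$$\eta=\max_j\sum_c\big\|Q(C=c,X_{t_j}\in\cdot)-P(C=c,X_{t_j}\in\cdot)\big\|,$$

$$\delta=\max_j\ \mathbb E_Q\big|Q(C=\cdot\mid X_{t_j},\dots,X_{t_J})-Q(C=\cdot\mid X_{t_j})\big|_1 .$$

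Here $\|\cdot\|$ is the total variation norm, equal to the $L^1$ norm for densities. The misfit depends only on the snapshots, and $\delta=0$ under SCR.

**Theorem 3 (Population fit bounds individual error).** *Let $P$ be a diffusion or flow population satisfying BAR, and let $k\ge1$. There is a constant $K$, depending only on $P$ and $k$, with the following property. For every grid, every $Q$, all observation times $r_1,\dots,r_k$, every cohort $c$ and every $\varphi\in C^4(\mathbb T^k)$,*

$$\Big|(\mathbb E_Q-\mathbb E_P)\big[\varphi(X_{r_1},\dots,X_{r_k})\,\mathbf 1_{C=c}\big]\Big|\le K\|\varphi\|_{C^4}\big(h+\sqrt{\eta+\delta}\big).$$

The bound covers, for example, the mean loss of a smooth forecaster of one state from another under a smooth loss. Letting $h\to0$ with $\eta=\delta=0$ shows that, under BAR, the snapshots determine all finite-dimensional distributions among *all* screened populations.

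**Key mechanism (App. A.6).** Near a unit's current state, BAR traps any smooth function between two linear combinations of posterior probabilities that agree to third order. The conditional means of these combinations are fixed by the martingale property. Hence $Q$ and $P$ can be exchanged one time step at a time.

To make the bound empirical, suppose $n$ independent units are sampled from each snapshot. Cut $\mathbb T$ into cubes of side $1/\lceil n^{1/(d+2)}\rceil$. Let $\hat\eta$ be the maximum over $j$ of the $\ell^1$ distance between the empirical and model probabilities of the (cohort, cube) cells.

**Corollary 1 (Prediction sets without pairs).** *Suppose $Q$ satisfies SCR and its snapshot densities are $\Lambda$-Lipschitz in $x$. For $\alpha\in(0,1)$ put*

$$\bar\eta=\hat\eta+K_0\,n^{-1/(d+2)}+\sqrt{2\log((J+1)/\alpha)/n},$$

*where $K_0$ depends only on $N,d,\Lambda$. With probability at least $1-\alpha$, the following holds simultaneously for all $P$ as in Theorem 3 whose snapshot densities are $\Lambda$-Lipschitz. For every Borel set $\mathcal R\subset\mathbb T^k$ and $\rho\in(0,1]$, with $\mathcal R^\rho$ the $\rho$-neighbourhood of $\mathcal R$,*

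$$Q\big((X_{r_1},\dots,X_{r_k})\in\mathcal R^\rho\big)\ \ge\ P\big((X_{r_1},\dots,X_{r_k})\in\mathcal R\big)-K\rho^{-4}\big(h+\sqrt{\bar\eta}\big),$$

*where $K$ depends only on $P$ and $k$.*

For a forecast, take $k=2$ and let $\mathcal R$ consist of the pairs $(x,y)$ with $y$ in the model's prediction set given $x$. The model may be fitted on the same sample.

## 6 Related Work

**Identifiability within a class.** The rank condition on 2-jets is not new. Bal & Uhlmann (2013) use ratios of solutions to recover the coefficients of an elliptic equation. Yu & Li (2026) use 2-jets collected over time to identify an autonomous SDE from one generic initial density. Nguyen & Malysheva (2026) give a related condition for the drift when the noise is known. Botvinick-Greenhouse & Yang (2026) recover maps and vector fields from finitely many generic densities. Cohorts also serve as instruments in parametric pseudo-panel models (Moffitt, 1993).

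These results compare coefficients within a class, and several of them need only one population. We use more populations, but allow time-dependent coefficients and compare with arbitrary continuous screened processes. In that comparison the zero set of the Wronskian cannot be dismissed by continuity of the coefficients, since a competitor need not have any.

**Martingales with given marginals.** Proposition 1 is the classical link between loss of information and posterior martingales (Blackwell, 1953). On the line, a continuous strong Markov martingale is determined by its marginals (Lowther, 2008). This fails without the strong Markov property (Beiglböck et al., 2021) and in two dimensions (Pammer et al., 2022). Our hidden coin follows the idea of faking a process by a mixture of two diffusions (Hobson, 2012). Theorem 1 gives the exact number of generic cohorts at which such fakes disappear.

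**Martingale characterisations and geometry.** The Itô argument in Theorem 1 descends from Lévy's characterisation of Brownian motion. The use of fourth powers to exclude jumps goes back at least to Wesołowski (1990). The envelopes in Theorem 3 are of the kind used for superhedging in martingale transport (Beiglböck et al., 2013), combined here with Lindeberg's replacement method. The condition $W\ne0$ says that the posterior is a free map in the sense of Nash (1956). Theorem 1(a) holds at the smallest dimension in which freeness is possible, without requiring freeness everywhere.

## 7 Discussion and Limitations

Static context can determine individual dynamics without a restriction on their form. Under screening and path continuity, the exact generic requirement for a diffusion on the torus is $D$ cohorts.

**Limitations.** Screening is a real restriction. Hidden traits that remain correlated with the context, and measurement noise, will generally violate it. Theorem 2 detects one kind of violation and Theorem 3 quantifies the effect of any violation, but snapshots cannot prove that $\delta=0$.

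All results are for the torus. Theorems 1 and 2 use exact snapshots at all times, and their exceptional baselines depend on the generators. BAR needs more than $D$ cohorts, and for a general generator we give no bound on how many. The constant $K$ can be large when the cohorts are nearly indistinguishable. The coverage in Corollary 1 is averaged over units. We do not claim that the exponents in Section 5 are optimal.

## References

G. Bal and G. Uhlmann. Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. *Comm. Pure Appl. Math.*, 66, 2013.

M. Beiglböck, P. Henry-Labordère, and F. Penkner. Model-independent bounds for option prices: a mass transport approach. *Finance Stoch.*, 17, 2013.

M. Beiglböck, G. Lowther, G. Pammer, and W. Schachermayer. Faking Brownian motion with continuous Markov martingales. arXiv:2109.12927, 2021.

D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24, 1953.

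J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, and E. Robeva. Gradient-flow SDEs have unique transient population dynamics. Preprint, 2025.

V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.

U. Haussmann and É. Pardoux. Time reversal of diffusions. *Ann. Probab.*, 14, 1986.

D. Hobson. Fake exponential Brownian motion. arXiv:1210.1391, 2012.

H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

C. Lagemann, K. Lagemann, S. L. Brunton, and S. Mukherjee. Learning individual dynamics from sparse cross-sectional snapshots. arXiv:2605.23470, 2026.

H. Lavenant, S. Zhang, Y.-H. Kim, and G. Schiebinger. Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.*, 34, 2024.

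J.-L. Lions and B. Malgrange. Sur l'unicité rétrograde dans les problèmes mixtes paraboliques. *Math. Scand.*, 8, 1960.

G. Lowther. Fitting martingales to given marginals. arXiv:0808.2319, 2008.

R. Moffitt. Identification and estimation of dynamic models with a time series of repeated cross-sections. *J. Econometrics*, 59, 1993.

J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 63, 1956.

N. D. Nguyen and V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

G. Pammer, B. A. Robinson, and W. Schachermayer. A regularized Kellerer theorem in arbitrary dimension. arXiv:2210.13847, 2022.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 1999.

T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. *J. Stat. Phys.*, 65, 1991.

D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

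J. Wesołowski. A martingale characterization of the Wiener process. *Statist. Probab. Lett.*, 10, 1990.

P. Yu and Q. Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.

## A Proofs of Theoretical Results

We use the following standard results.

- **Backward uniqueness** (Lions & Malgrange, 1960). A smooth solution of a uniformly parabolic linear equation with smooth coefficients on $\mathbb T$ that vanishes at the end of its evolution vanishes throughout.
- **Parametric transversality** (Guillemin & Pollack, 1974). Suppose a smooth family of maps is a submersion in its parameter. Then, for almost every parameter, the preimage of a given submanifold is empty or is a submanifold of the same codimension.
- **Occupation times** (Revuz & Yor, 1999, Ch. VI). A real continuous semimartingale $Z$ satisfies $\int\mathbf 1_{Z_s=0}\,d\langle Z\rangle_s=0$.
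- **Localisation** (Stroock & Varadhan, 1979, Ch. 6). Suppose a martingale problem is well posed. A law on paths that solves it up to a stopping time $\tau$ agrees on $\mathcal F_\tau$ with the solution having the same initial law.
- **Smooth flows** (Kunita, 1990). For an SDE on $\mathbb T$ with smooth coefficients, the spatial derivatives of the flow have moments of all orders, bounded uniformly on $[0,T]\times\mathbb T$.

### A.1 Time Reversal

We recall the reversal formula (Haussmann & Pardoux, 1986). The product rule gives

$$L^*(pf)=p\,Af+f\,L^*p,\qquad A=\tfrac12a:\nabla^2+\beta\cdot\nabla,\qquad\beta=p^{-1}\operatorname{div}(ap)-b .$$

So if $v$ solves the forward equation, then $\partial_t(v/p)=A(v/p)$.

Take $v=U_{t,r}(p(r,\cdot)f)$, for which $v/p=\mathbb E_P[f(X_r)\mid X_t=\cdot\,]$. With the Markov property, this shows that under $P$ the process $Y_s=X_{T-s}$ is the diffusion with generator $A$. Whenever we work with $Y$, functions of time are read at $t=T-s$. Taking $v=p_c$, and writing $m(s,\cdot)=p(T-s,\cdot)$, we obtain

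$$(\partial_s+A)G=0,\qquad\partial_sm=A^*m. \tag{1}$$

### A.2 Proof of Proposition 2

**Step 1 (Dense range).** We claim that, for each $t$, the images under $U_t$ of trigonometric polynomials are dense in $C^4(\mathbb T)$. This is clear if $t=0$. It is also clear if $a\equiv0$, since $U_t$ is then invertible.

Otherwise, let a continuous functional $\ell$ on $C^4$ annihilate these images. For $r<t$, the function $w(r,\cdot)=U_{t,r}^*\ell$ is smooth and solves $\partial_rw+Lw=0$, which evolves from $r=t$ down to $r=0$. By assumption $w(0,\cdot)=0$, so backward uniqueness gives $w\equiv0$. Hence $\ell(v)=\lim_{r\uparrow t}\ell(U_{t,r}v)=0$ for all smooth $v$. The claim follows from the Hahn–Banach theorem.

**Step 2 (A model space).** Let $\mathcal P$ be the space of real trigonometric polynomials with frequencies $|\xi|_1\le3$. It has dimension $O(d^3)$. Products of at most three factors $\sin2\pi(y_i-x_i)$ span all 3-jets at $x$. The space also contains

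$$g_x(y)=\Big(\sum_i\sin^2\pi(y_i-x_i)\Big)^2\asymp\operatorname{dist}(x,y)^4 .$$

By translation invariance, all constants here are uniform in $x$.

**Step 3 (Approximation).** Fix a small $\varepsilon>0$. Apply Step 1 to a basis of $\mathcal P$ and use compactness of $[0,T]$. This gives a finite-dimensional space $E\ni1$ and uniformly bounded linear maps $\Pi_t:\mathcal P\to E$ with

$$\|U_t\Pi_tf-f\|_{C^4}\le\varepsilon\|f\|_{C^4}. \tag{2}$$

For small $\varepsilon$, the map $f\mapsto j^3_xU_t\Pi_tf$ is onto, with a uniformly bounded right inverse. This proves (a).

The 3-jet of $U_t\Pi_tg_x$ at $x$ is $O(\varepsilon)$. Subtract an element of $U_t\Pi_t\mathcal P$ of norm $O(\varepsilon)$ with the same jet. The result $\tilde g$ has zero 3-jet at $x$ and is $O(\varepsilon)$-close to $g_x$ in $C^4$. Taylor's theorem gives $|\tilde g-g_x|\le O(\varepsilon)\operatorname{dist}(x,\cdot)^4$, so $\tilde g\asymp\operatorname{dist}(x,\cdot)^4$.

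If the baseline spans a space containing $E$, these functions are combinations of the $p_c(t,\cdot)$ with bounded coefficients. Dividing by $p$ gives BAR. After a small $C^4$ perturbation of the baseline, the same coefficients give (2) with $2\varepsilon$, so BAR persists. For Brownian motion $U_t\mathcal P=\mathcal P$, and we may take $E=\mathcal P$. □

### A.3 Proof of Theorem 1(a)

**Step 0 (Reduction to $N=D$).** Merge cohorts $D,\dots,N$ into one. Merging preserves SCR. It acts on $\theta$ by a linear surjection, under which preimages of null sets are null. If the merged snapshots determine the law of $X$, Proposition 1(a) determines the whole population. We may therefore assume $N=D$. Normalising the baseline does not affect $F$ or any rank condition.

**Step 1 (The singular set).** Let $V(t,x)$ be the matrix with columns $j^2_xp_c$, so that $W=\det V$. A linear functional on 2-jets has the form

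$$\ell(v)=\gamma_0v+\gamma\cdot\nabla v+\tfrac12q:\nabla^2v,$$

with a symmetric matrix $q=q(\ell)$. Define

$$\mathcal Z=\{(t,x):\ \text{some }\ell\neq0\text{ satisfies }\ell V=0\text{ and }q(\ell)\nabla W=0\},$$

where $\nabla$ is the spatial gradient. Normalising $|\ell|=1$ shows that $\mathcal Z$ is compact.

Suppose $B=\gamma\cdot\nabla+\frac12q:\nabla^2$ is nonzero and $BF=0$ at a point. Then $\ell(v)=B(v/p)$ is a nonzero functional with $\ell V=0$ and $q(\ell)=q/p$. Consequently, at each point outside $\mathcal Z$,

$$BF=0\ \text{ and }\ \big(W\ne0\ \text{ or }\ q\nabla W=0\big)\quad\Longrightarrow\quad B=0. \tag{3}$$

Taking $q=0$ shows that $F(t,\cdot)$ is an immersion outside $\mathcal Z$.

**Step 2 (Codimension).** Membership in $\mathcal Z$ depends only on the 3-jets of the $p_c$. These consist of $V$ and the symmetric tensors $S_c=\nabla^3p_c$. We claim that the offending jets lie in finitely many submanifolds of jet space, each of codimension at least $4$ or at least $d+1$.

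Matrices of corank $k$ form a submanifold of codimension $k^2$. This handles corank at least two.

Suppose $V$ has corank one. Let the row vector $\ell$ and the column vector $\nu$ span its left and right kernels, and put $q=q(\ell)$. The adjugate of $V$ is a nonzero multiple of $\nu\ell$. Freeze $\nu$ and let $v=\sum_c\nu_cp_c$, whose 2-jet at $x$ is zero. By Jacobi's formula, up to a nonzero factor independent of $i$,

$$\partial_iW=\ell(\partial_iv)=\tfrac12\sum_{j,k}q_{jk}S_{ijk},\qquad S=\sum_c\nu_cS_c. \tag{4}$$

The map $V\mapsto[\ell]$ from corank-one matrices to projective space is a submersion, because it is equivariant and $GL_D$ acts transitively on the target. So the corank-one matrices with $\operatorname{rank}q=r$ form a submanifold of codimension

$$1+\tfrac12(d-r)(d-r+1).$$

If $q\ne0$, the right side of (4) is a surjective linear function of $S$. Indeed, a vector $e$ orthogonal to its range satisfies $(e\cdot\xi)(\xi^\top q\,\xi)=0$ for all $\xi$, so $e=0$. Therefore $q\nabla W=0$ imposes exactly $r$ independent linear conditions on the $S_c$. This is also true when $r=0$. The total codimension is

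$$1+\tfrac12(d-r)(d-r+1)+r\ \ge\ d+1,$$

which proves the claim.

**Step 3 (The diffusion avoids $\mathcal Z$).** By Proposition 2(a), the map from $(t,x,\theta)$ to the 3-jets is a submersion in $\theta$. Apply parametric transversality on $(0,T)\times\mathbb T$ and on the slices $t=0$ and $t=T$. For almost every $\theta$:

- the set $\{W=0\}$ is Lebesgue-null;
- $\mathcal Z$ is contained in a countable set together with countably many submanifolds of dimension at most $d-3$. The latter are absent if $d\le2$.

Fix such a $\theta$. Under $P$, the graph $(t,X_t)$ almost surely misses any given point, because $X_t$ has a density.

Let $\Gamma$ be the projection to $\mathbb T$ of a compact piece of one of the submanifolds. Its $\rho$-neighbourhood has volume $O(\rho^3)$. If a path is $\frac25$-Hölder with constant $R$ and meets $\Gamma$, then $X_{i\Delta}$ is within $R\Delta^{2/5}$ of $\Gamma$ for some $i\le T/\Delta$. The density $p$ is bounded, so this event has probability $O(\Delta^{-1}\Delta^{6/5})$. Let $\Delta\to0$ and then $R\to\infty$. Since diffusion paths are almost surely $\frac25$-Hölder, the graph of $X$ misses $\mathcal Z$ with $P$-probability one.

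**Step 4 (Every competitor is a semimartingale).** Let $Q$ satisfy SCR and CON and have the same snapshots. By Proposition 1, $G(s,Y_s)$ is a bounded continuous $Q$-martingale. It remains one in the usual augmentation of the filtration. Let $\tau_n$ be the first time that $(s,Y_s)$ is within distance $1/n$ of $\mathcal Z$, with $\tau_n=\infty$ if this never happens.

Outside $\mathcal Z$ the map $G(s,\cdot)$ is an immersion. Locally, therefore, $y$ is a smooth function of $s$ and of $d$ coordinates of $G(s,y)$. Cover the compact set at distance at least $1/n$ from $\mathcal Z$ by finitely many such charts, and fix a Lebesgue number for the cover. Change chart each time the graph has moved by half that number. By continuity this happens finitely often.

Between changes, $Y$ is a smooth function of time and a continuous martingale. Thus, up to $\tau_n$, its lift to $\mathbb R^d$ is a continuous semimartingale

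$$Y=Y_0+M+H,$$

with $M$ a local martingale and $H$ of finite variation.

**Step 5 (Its characteristics are forced).** The finite-variation part of $G(s,Y_s)$ vanishes. By Itô's formula,

$$\partial_sG\,ds+\nabla G\cdot dH+\tfrac12\nabla^2G:d\langle M\rangle=0. \tag{5}$$

For each path, let $(\gamma,q)$ be the density of $(dH-\beta\,ds,\ d\langle M\rangle-a\,ds)$ with respect to

$$\mu=ds+|dH|+\operatorname{tr}d\langle M\rangle .$$

Subtracting (1) from (5) gives $(\gamma\cdot\nabla+\frac12q:\nabla^2)G=0$ for $\mu$-almost every $s$. On the times where $W(s,Y_s)\ne0$, (3) yields $(\gamma,q)=0$.

The remaining times form a set $\mathcal N$. It is almost surely Lebesgue-null, by Fubini's theorem, since $Y_s$ has a density and $\{W=0\}$ is null. Hence on $\mathcal N$ the matrix $q=d\langle M\rangle/d\mu$ is positive semidefinite. The occupation times formula for the semimartingale $W(s,Y_s)$ gives

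$$\int_{\mathcal N}\nabla W^\top q\,\nabla W\,d\mu=0 .$$

So $q\nabla W=0$ almost everywhere on $\mathcal N$, and (3) again yields $(\gamma,q)=0$. Thus $dH=\beta\,ds$ and $d\langle M\rangle=a\,ds$ up to $\tau_n$.

**Step 6 (Assembly).** Under $Q$, the process $Y$ starts from $m(0,\cdot)$ and solves the martingale problem for $A$ up to $\tau_n$. This problem is well posed, so the laws of $Y$ under $Q$ and $P$ agree on $\mathcal F_{\tau_n}$. By Step 3 and compactness of $\mathcal Z$,

$$Q(\tau_n=\infty)=P(\tau_n=\infty)\to1 .$$

The two path laws therefore coincide, and Proposition 1(a) gives $Q=P$. □

### A.4 Proof of Theorem 1(b) and (c)

The operators $B=\gamma\cdot\nabla+\frac12q:\nabla^2$ at a point form a space of dimension $D-1$. Since $\sum_cG_c=1$, the equation $BG=0$ imposes at most $N-1$ conditions. On some open ball in $(0,T)\times\mathbb T$ this system has constant rank. There its solutions form a smooth bundle of dimension at least $D-N$.

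**Part (b).** Choose a smooth nonvanishing solution $B$ on the ball. If its second-order part is identically zero, replace it by $B^2$. This operator also annihilates $G$, and its second-order part is nonzero. After multiplying by a cutoff, we have a smooth, compactly supported $B$ with $BG=0$ and $q\not\equiv0$.

Solve the linear equation

$$\partial_s\zeta=A^*\zeta+B^*m,\qquad\zeta(0,\cdot)=0,$$

and define

$$m^\pm=m\pm\varepsilon\zeta,\qquad A^\pm=A\pm\varepsilon\,\frac m{m^\pm}\,B .$$

For small $\varepsilon>0$, the functions $m^\pm$ are positive and the operators $A^\pm$ are uniformly elliptic. Moreover,

$$(A^\pm)^*m^\pm=A^*m^\pm\pm\varepsilon B^*m=\partial_sm^\pm .$$

So the $A^\pm$-diffusion started from $m(0,\cdot)$ has marginals $m^\pm$.

Let $Y$ follow the equal mixture of these two laws. Its paths are continuous and its marginals are $m$. Since $(\partial_s+A^\pm)G=0$, the process $G(s,Y_s)$ is a martingale under both laws, and hence under the mixture. Proposition 1(b) gives a screened population with the snapshots of $P$. With positive probability its quadratic variation differs from $\int a(s,Y_s)\,ds$, so it is not $P$.

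**Part (c).** Now there are two pointwise independent smooth solutions $B_1,B_2$. We seek spatial differential operators $R_1,R_2$ of order at most $k$ with

$$R_1B_1+R_2B_2=0 .$$

At each point this is a homogeneous linear system of $\binom{k+2+d}d$ equations in the $2\binom{k+d}d$ coefficients of $R_1,R_2$. For large $k$ it has a nonzero solution. The solution can be chosen smoothly on a smaller ball where the rank of the system is constant.

Pick a smooth $\phi$ supported in that ball such that $\chi_i=R_i^*\phi$ are not both identically zero. Put $B=(\chi_1B_1+\chi_2B_2)/m$. Then $B\not\equiv0$, $BG=0$, and

$$B^*m=(R_1B_1+R_2B_2)^*\phi=0 .$$

For small $\varepsilon>0$, the generator $A+\varepsilon B$ is elliptic and satisfies both equations in (1). Reverse its diffusion as in App. A.1 and attach $C$ by Proposition 1(b). This gives a diffusion population with the snapshots of $P$. Its reversed generator differs from $A$ and its marginals are positive, so its law differs from $P$. □

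### A.5 Proof of Theorem 2

A set of cohorts within one leaf satisfies SCR and CON. Conversely, let $\mathcal S$ be a set of $D+1$ cohorts containing $c,c'$ from different leaves. Write $L_i$ for the generator of cohort $i$. Choose $(t,x)$, with $0<t<T$, at which $L_c^*$ and $L_{c'}^*$ differ as functionals on 2-jets.

Consider the square matrix with columns

$$(\partial_tp_i,\ j^2_xp_i)=(L_i^*p_i,\ j^2_xp_i),\qquad i\in\mathcal S .$$

Its determinant is a polynomial in the 2-jets, and this polynomial is nonzero. To see this, give $c$ and $c'$ a common jet on which the two functionals differ. Give the other $D-1$ cohorts jets that complete it to a basis. By Proposition 2(a), the determinant is therefore nonzero for almost every $\theta$.

Let $G$ be the reversed posterior of the cohorts in $\mathcal S$. Dividing by their total density acts invertibly on the rows of the matrix. So the vectors $\partial_sG$, $\partial_iG$ and $\partial_{ij}G$ $(i\le j)$ are linearly independent near $(T-t,x)$.

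Suppose a population satisfying SCR and CON had these snapshots. With positive probability it lies in this neighbourhood at time $s=T-t$, and it then stays for a positive time. During that stay, the argument of Step 4 of App. A.3 applies and gives (5). Linear independence forces $ds=0$ during the stay, a contradiction. There are finitely many sets $\mathcal S$, so (a) follows.

SCR is preserved by conditioning $C$ to lie in a subset. Hence, by (a), each group in (b) lies in a single leaf. Apply Theorem 1(a) to each of the finitely many subsets of a leaf with at least $D+1$ cohorts. Its proof uses only property (a) of $E$, which survives enlarging $E$. This identifies the law of every group, and the cohort probabilities are part of the snapshots. □

### A.6 Proof of Theorem 3 and Corollary 1

Assume $\|\varphi\|_{C^4}\le1$. The constant $K$ may change from line to line. Put $e=\delta+2\eta$, so that $e\le6$.

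**Step 1 (An approximate martingale).** For a reversed observation time $s$, let $Z_s$ be the $Q$-conditional law of $C$ given the values of $Y$ at observation times up to $s$. This is a $Q$-martingale.

Write $Q_c,P_c$ for the snapshot measures of cohort $c$ at time $t$, and $Q_X,P_X$ for their sums. Since $P_c=F_cP_X$,

$$\mathbb E_Q\big|Q(C=\cdot\mid X_t)-F(t,X_t)\big|_1=\sum_c\|Q_c-F_cQ_X\|\le\sum_c\|Q_c-P_c\|+\|P_X-Q_X\|\le2\eta .$$

Therefore

$$\mathbb E_Q|Z_s-G(s,Y_s)|_1\le e. \tag{6}$$

Set $\Phi=\varphi(X_{r_1},\dots,X_{r_k})F_c(0,X_0)$. Under $P$, its mean equals that of $\varphi\mathbf 1_{C=c}$. Under $Q$, the two means differ by at most $e$, by (6) at $s=T$. It suffices to compare the means of $\Phi$.

**Step 2 (A coarser grid).** Select reversed observation times greedily, each the first one at least $\sqrt e$ after its predecessor. Add both endpoints and the times $T-r_1,\dots,T-r_k$. If $e=0$, keep the whole grid. We obtain $0=s_0<\dots<s_I=T$ whose gaps $\Delta_i=s_{i+1}-s_i$ satisfy

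$$\Delta_i\le h+\sqrt e,\qquad Ie\le T\sqrt e+(k+2)e. \tag{7}$$

Let $\psi_i=\mathbb E_P[\Phi\mid Y_{s_0},\dots,Y_{s_i}]$, defined at every history by the transition kernels of $A$. It is obtained from $\Phi$ by at most $k+1$ transition operators and restrictions to diagonals. By the moment bounds for smooth flows, its $C^4$ norm in the last variable is at most $K$, uniformly in $i$ and in the history.

**Step 3 (One step).** Fix a history up to $s_i$, and let $x=Y_{s_i}$. Let $f$ denote $\psi_{i+1}$ as a function of its last variable. By BAR(i), some $w$ with $|w|\le K$ makes $w\cdot G(s_{i+1},\cdot)$ match the 3-jet of $f$ at $x$. By Taylor's theorem, the two functions differ by at most $K\operatorname{dist}(x,\cdot)^4$.

Add a multiple of the vector $z$ from BAR(ii). This gives $w^+$ with $|w^+|\le K$ and

$$f(y)\ \le\ w^+\cdot G(s_{i+1},y)\ \le\ f(y)+K\operatorname{dist}(x,y)^4\qquad\text{for all }y. \tag{8}$$

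The admissible vectors form a closed convex set, and taking its element of least norm makes $w^+$ a measurable function of the history.

Since $Z$ is a martingale, $\mathbb E_Q[w^+\cdot(Z_{s_{i+1}}-Z_{s_i})]=0$. The left inequality in (8) and two uses of (6) give

$$\mathbb E_Q\psi_{i+1}\le\mathbb E_Q\big[w^+\cdot G(s_{i+1},Y_{s_{i+1}})\big]\le\mathbb E_Q\big[w^+\cdot G(s_i,Y_{s_i})\big]+Ke .$$

By (1), $G(s_i,x)$ is the mean of $G(s_{i+1},\cdot)$ under the model's transition kernel from $x$. The fourth moment of the displacement under that kernel is at most $K\Delta_i^2$. The right inequality in (8) therefore gives, for every history,

$$w^+\cdot G(s_i,x)\le\psi_i+K\Delta_i^2 .$$

Hence $\mathbb E_Q\psi_{i+1}\le\mathbb E_Q\psi_i+K(\Delta_i^2+e)$.

**Step 4 (Assembly).** We have $\psi_I=\Phi$ and $\mathbb E_Q\psi_0\le\mathbb E_P\Phi+K\eta$. Summing over $i$ and using (7),

$$\mathbb E_Q\Phi-\mathbb E_P\Phi\le K\Big(\eta+\sum_i\Delta_i^2+Ie\Big)\le K(h+\sqrt e).$$

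Replacing $\varphi$ by $-\varphi$ proves Theorem 3. □

**Proof of Corollary 1.** Let $\sigma$ be the side of the cubes. At one observation time, consider the $\ell^1$ distance between the empirical and true cell probabilities. By the Cauchy–Schwarz inequality its mean is at most $\sqrt{N\sigma^{-d}/n}$. Changing one observation changes it by at most $2/n$. McDiarmid's inequality and a union bound show that, with probability at least $1-\alpha$, all $J+1$ distances are at most

$$\sqrt{N\sigma^{-d}/n}+\sqrt{2\log((J+1)/\alpha)/n}.$$

This event does not involve $P$.

The $L^1$ distance between the snapshot densities of $Q$ and $P$ exceeds the distance between their cell probabilities by at most $2N\Lambda\sqrt d\,\sigma$. Both $\sigma$ and $\sqrt{\sigma^{-d}/n}$ are $O(n^{-1/(d+2)})$. So on this event $\eta\le\bar\eta$ for every admissible $P$.

Finally, mollify the indicator of $\mathcal R^{\rho/2}$ at scale $\rho/2$. This gives $\varphi$ with $\mathbf 1_{\mathcal R}\le\varphi\le\mathbf 1_{\mathcal R^\rho}$ and $\|\varphi\|_{C^4}\le K\rho^{-4}$. Apply Theorem 3 with $\delta=0$ and sum over the cohorts. □
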